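# The Smallest Experiment for Plausible Screening Using Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausible screening uses known structure of a performance function to discard solutions that were never simulated. We determine how many solutions it must simulate when the candidates are the $2^d$ subsets of a $d$-element set and the performance function is submodular. For the wrongly retained solutions to make up at most an expected fraction $\varepsilon$ of the solution space, a single-stage experiment of size
$$\exp\!\big(\Theta(d^{1/4}\log^{3/4}(1/\varepsilon))\big)$$
is necessary and sufficient, uniformly over $2^{-d}\le\varepsilon\le 0.49$. The lower bound applies to every single-stage procedure with a confidence guarantee. The upper bound is attained by an explicit random design built from chains, with polynomially many replications per solution and a screening rule that requires no linear or quadratic programming. By contrast, uniformly scattered solutions screen out almost nothing until exponentially many are simulated.

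## 1 Introduction

A simulation model with $d$ yes-or-no decisions has $2^d$ candidate solutions. Subset selection [Nelson et al., 2001] discards inferior candidates with a statistical guarantee, but only after simulating each of them. Eckman et al. [2022] showed that this is avoidable. Their Plausible Screening method simulates a small experimental set and discards a solution if no function with the known structure both fits the data and makes that solution optimal. Eckman et al. [2021] add gradient estimates to the method.

The guarantees of Plausible Screening protect the optimal solution, but they do not say how many solutions will be discarded. Eckman et al. [2022, Section 7] accordingly ask how the experimental set should be arranged and how a budget should be divided between solutions and replications. Behind both questions is a more basic one: how small can an experiment be and still eliminate most of the solution space?

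We answer these questions for binary decisions. Convexity in the sense of Eckman et al. [2022] holds for every function on $\{0,1\}^d$ and so carries no information there. Its standard replacement is submodularity [Lovász, 1983, Murota, 2003]. Under this property, $d+1$ evaluations screen out half of the solutions, barring one tie. We show that guaranteeing 51% takes $\exp(\Omega(d^{1/4}))$ evaluations, and that $\exp(O(d^{1/4}))$ evaluations suffice for 99%. We also determine the order of the exponent at every smaller retained fraction, down to exhaustive simulation.

Earlier work on submodular functions addresses different goals. Fully sequential algorithms find a minimizer with polynomially many evaluations [Grötschel et al., 1981], and a near-minimizer when evaluations are noisy [Ito, 2019, Zhang et al., 2023]. Rules that safely fix individual elements are used to accelerate minimization [Iyer et al., 2013, Zhang et al., 2018]. Finding a minimizer with polynomially many evaluations per stage requires $\Omega(d/\log d)$ stages [Chakrabarty et al., 2022], and minimization from random samples is also hard [Balkanski and Singer, 2017]. These results do not determine what fraction of the solutions one stage can exclude. Finally, a bounded submodular function can be predicted to fixed accuracy at most solutions from polynomially many evaluations [Gupta et al., 2011, Feldman et al., 2013]. Such a metamodel cannot screen with confidence, because the minimizer may be among its errors. We know of no published subexponential upper bound, or superpolynomial lower bound, for the present problem at fixed $\varepsilon<1/2$.

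Our proofs borrow several ideas. The two inequalities used for screening are due to Edmonds [1970] and Nemhauser et al. [1978]. Branching on elements with large marginal effects appears in Gupta et al. [2011] and Feldman et al. [2013], and shrinking an interval of sets from both ends appears in Buchbinder et al. [2015]. Hiding a set inside a truncated function is the lower-bound device of Goemans et al. [2009] and Svitkina and Fleischer [2011]. The main new ingredient is a way to steer a random ordering toward a given solution. The steering is strong enough to refute that solution and weak enough to occur by chance in a small design.

Section 2 formulates the problem and states the main theorem. Section 3 describes what submodularity can certify. Section 4 presents the design and its guarantees, Section 5 gives the lower bound, and Section 6 discusses what remains open. The appendices contain all proofs.

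## 2 Setting and Goals

This section defines the solution space, the admissible procedures, and the quantity we determine. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 Solutions and Performances

Let $V=\{1,\dots,d\}$, let $\mathcal X$ be the collection of subsets of $V$, and let $\pi$ be the uniform distribution on $\mathcal X$. We write $y+i$ and $y-i$ for adding and deleting an element. A function $m:\mathcal X\to\mathbb R$ is *submodular* if
$$m(y+i)-m(y)\ge m(y'+i)-m(y')\qquad\text{whenever }y\subseteq y'\text{ and }i\notin y'.$$
Equivalently, $m(y)+m(y')\ge m(y\cap y')+m(y\cup y')$ for all $y,y'$. It is also equivalent that all mixed second differences be nonpositive. Let $\mathscr M$ denote the set of submodular functions.

The performance function $\mu$ is known only to belong to $\mathscr M$. The acceptable solutions $\mathcal A(\mu)$ are its minimizers, and $\operatorname{gap}(x)=\mu(x)-\min\mu$.

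Submodularity passes from sample paths to expectations. For example, let $x$ be the set of machines installed in a plant, and suppose that a random order earns its revenue only if all the machines it needs are in $x$. Installation cost minus revenue is then submodular on every sample path.

### 2.2 Statistical Guarantees in Screening

**Definition 1 (Single-stage procedure).** *A single-stage procedure of size $k$ draws an experimental set $\mathsf X\subseteq\mathcal X$, with $|\mathsf X|\le k$, from a distribution that does not depend on $\mu$. It observes data whose law given $\mathsf X$ depends on $\mu$ only through its values on $\mathsf X$, and returns a subset $\mathcal S$. It has confidence $1-\alpha$ if $\mathbb P(x_0\in\mathcal S)\ge1-\alpha$ for all $\mu\in\mathscr M$ and $x_0\in\mathcal A(\mu)$.*

When performances are observed without error, Plausible Screening returns
$$\mathsf S(\mathsf X)=\{x_0\in\mathcal X:\text{ some }m\in\mathscr M\text{ agrees with }\mu\text{ on }\mathsf X\text{ and is minimized at }x_0\}.$$
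This is a single-stage procedure with confidence one.

### 2.3 The Size of the Smallest Experiment

**Definition 2.** *Let $k^*(d,\varepsilon)$ be the least $k$ for which some random experimental set of at most $k$ solutions satisfies*
$$\mathbb E\,\pi\big(\mathsf S(\mathsf X)\setminus\mathcal A(\mu)\big)\le\varepsilon\qquad\text{for every }\mu\in\mathscr M.$$

**Theorem 1.** *For every $\eta\in(0,1/4]$ there are $c_\eta>0$ and $d_\eta$ such that, for $d\ge d_\eta$ and $2^{-d}\le\varepsilon\le\frac12-\eta$,*
$$c_\eta\,d^{1/4}\log^{3/4}(1/\varepsilon)\ \le\ \log k^*(d,\varepsilon)\ \le\ C\,d^{1/4}\log^{3/4}(1/\varepsilon).$$

The theorem assumes neither a bound on $\mu$ nor a unique minimizer. Theorems 3 and 4 extend its two halves to noisy simulation.

## 3 Screening Using Submodularity

To screen out a solution, it suffices to find a lower bound on its performance that exceeds an upper bound on the optimal performance. Submodularity supplies both bounds when the simulated solutions are suitably arranged.

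### 3.1 Bounds from Chains

The prefixes of an ordering $o$ of $V$ form a chain from $\emptyset$ to $V$. If $y$ is the set of elements preceding $i$ in $o$, the *increment* of $i$ is $w_i^o(m)=m(y+i)-m(y)$.

Given a family $\mathcal C$ of orderings, let $\mathsf X(\mathcal C)$ consist of all their prefixes and all solutions differing from such a prefix in one element. For any function $m$ on $\mathsf X(\mathcal C)$, define
$$\mathrm{LB}_m(x)=\max_{o\in\mathcal C}\Big\{m(\emptyset)+\sum_{i\in x}w_i^o(m)\Big\},$$
$$\mathrm{UB}_m=\min_y\Big\{m(y)-\max\Big(\sum_{i\notin y}\big(m(y)-m(y+i)\big)_+,\ \sum_{i\in y}\big(m(y)-m(y-i)\big)_+\Big)\Big\},$$
where $y$ ranges over the prefixes. The *certified gap* of $x$ is $\operatorname{cert}_m(x)=\mathrm{LB}_m(x)-\mathrm{UB}_m$.

**Lemma 1.** *If $m\in\mathscr M$, then $\operatorname{cert}_m(x)\le m(x)-\min m$. If two arbitrary functions differ by at most $t$ on $\mathsf X(\mathcal C)$, their certified gaps differ by at most $(4d+2)t$.*

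In particular, a solution with $\operatorname{cert}_\mu(x)>0$ lies outside $\mathsf S(\mathsf X(\mathcal C))$. For a single ordering, $\mathrm{LB}_\mu(x)+\mathrm{LB}_\mu(V\setminus x)=\mu(\emptyset)+\mu(V)$. One chain therefore screens out at least half of $\mathcal X$ whenever $\mu(\emptyset)\ne\mu(V)$.

### 3.2 Space-Filling Experimental Sets

Scattering the simulated solutions uniformly fails for every performance function.

**Proposition 1.** *Let $d$ be sufficiently large and let $\mathsf X$ consist of at most $e^{cd}$ independent draws from $\pi$. Then $\mathbb E\,\pi(\mathsf S(\mathsf X))\ge1-e^{-cd}$ for every $\mu\in\mathscr M$.*

## 4 Chain Screening

This section gives a design that attains the upper bound and a procedure that accounts for simulation error.

### 4.1 The Experimental Set

Fix an integer $\ell\ge1$ and put
$$p=(\ell/d)^{1/4},\qquad L=p^3d=d^{1/4}\ell^{3/4}.$$
If $\ell\le d/256$, sample $K=\lceil e^{540L}\rceil$ independent uniform orderings. Let $\mathcal C$ contain every ordering obtained from one of them by moving one set of elements to the front and a disjoint set to the back. At most $\ell$ elements are moved in total, and relative order is preserved within each of the three parts. If $\ell>d/256$, let $\mathcal C$ contain all orderings. The experimental set is $\mathsf X=\mathsf X(\mathcal C)$.

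**Theorem 2.** *This design has $\log|\mathsf X|\le CL$. If $\mu\in\mathscr M$ and $x_0\sim\pi$ is independent of the design, then*
$$\mathbb P\Big(\operatorname{cert}_\mu(x_0)<\frac{\operatorname{gap}(x_0)}{400\,d}\Big)\le Ce^{-c\ell}.$$

### 4.2 Overview of the Argument

The following description is informal. A large sample of uniform orderings contains typical outcomes of any distribution whose likelihood ratio is not too large. We may therefore build an ordering with knowledge of $\mu$ and $x_0$, provided that its log-likelihood ratio is $O(p^3d)$. This allowance pays for a bias of order $p$ toward $x_0$ in the first and last $pd$ positions. It also pays for steering influential elements into those positions.

An influential element helps in one of two ways. If its marginal effect varies substantially along the ordering, placing it at the appropriate end raises $\mathrm{LB}_\mu(x_0)$. If its effect stays away from zero, it supplies an improving move and lowers $\mathrm{UB}_\mu$. Together these gains exceed the random fluctuation of the chain bound by a factor of order $\sqrt\ell$.

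### 4.3 Statistical Guarantees

Suppose that each $y\in\mathsf X$ receives $n$ normal replications with mean $\mu(y)$ and unknown variance in $(0,\sigma^2]$, and that all replications are independent. Let $\widehat\mu(y)$ and $\widehat\sigma(y)$ be the sample mean and standard deviation. Let $\mathsf D^\infty$ be the $1-\alpha$ quantile of the maximum absolute value of $|\mathsf X|$ independent $t_{n-1}$ variables.

With the $d^\infty$ discrepancy of Eckman et al. [2022], the subset $\mathcal S^{\mathrm{PS}}$ retains $x_0$ if some $m\in\mathscr M$ minimized at $x_0$ satisfies $|m(y)-\widehat\mu(y)|\le\mathsf D^\infty\widehat\sigma(y)/\sqrt n$ on $\mathsf X$. Written directly, this is a linear program with $2^d$ variables. *Chain Screening* replaces it by the explicit rule
$$\mathcal S^{\mathrm{CS}}=\{x_0:\operatorname{cert}_{\widehat\mu}(x_0)\le(4d+2)\,\widehat e\,\},\qquad \widehat e=\mathsf D^\infty\max_{y\in\mathsf X}\widehat\sigma(y)/\sqrt n .$$

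**Theorem 3.** *For $n\ge2$, $\mathcal S^{\mathrm{PS}}\subseteq\mathcal S^{\mathrm{CS}}$, and both subsets contain all of $\mathcal A(\mu)$ with probability at least $1-\alpha$. If moreover $\delta>0$ and*
$$n\ge C\Big(1+\frac{d^4\sigma^2}{\delta^2}\Big)\Big(\ell+\log\frac{4|\mathsf X|}{\alpha}\Big),$$
*then $\mathbb E\,\pi\{x\in\mathcal S^{\mathrm{CS}}:\operatorname{gap}(x)\ge\delta\}\le Ce^{-c\ell}$.*

For fixed $\alpha$ and $\sigma/\delta$, simulation error thus multiplies the budget by only a polynomial in $d$ over the range of Theorem 1.

## 5 A Matching Lower Bound

No choice of design, discrepancy, cutoff or number of replications improves the order of the exponent.

**Theorem 4.** *For every $\eta\in(0,1/4]$ there are $c_\eta>0$ and $d_\eta$ with the following property. Let $d\ge d_\eta$, $2^{-d}\le\varepsilon\le\frac12-\eta$ and $0\le\alpha\le\frac12$. Suppose that a single-stage procedure of size $k$ has confidence $1-\alpha$ and satisfies*
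$$\mathbb E\,\pi\{x\in\mathcal S:\operatorname{gap}(x)\ge1/8\}\le(1-\alpha)\varepsilon$$
*for every submodular $\mu:\mathcal X\to[0,1]$. Then $\log k\ge c_\eta d^{1/4}\log^{3/4}(1/\varepsilon)$.*

Up to scale, the hard functions are $\mu(y)=\min\{p|y|,\,|A\setminus y|\}$, where $A$ is a hidden random set of density $p^2$. Consider a solution that contains about $p^3d$ more elements of $A$ than it omits. A fraction $e^{-O(1+p^4d)}$ of the solutions do so. Each of them can be made optimal by a submodular modification of $\mu$ that an experiment of size $e^{cp^3d}$ is unlikely to detect.

## 6 Conclusions and Discussions

For submodular performance functions, the design questions of Eckman et al. [2022] have the following answers. Clustering the simulated solutions around random chains is optimal up to a constant in the exponent, whereas uniform scattering is ineffective. The budget should go mainly to distinct solutions: polynomially many replications at each suffice, and no amount of replication compensates for too few of them. With a suitable design, the conservative cutoff of Plausible Screening does not change the order of the logarithm of the budget.

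These results concern orders of growth. The constants in our proof are far too large to prescribe an experiment, and we report no numerical tests. The confidence guarantee of Chain Screening does hold for any family of orderings, so smaller designs can be used safely.

Three questions remain open. Our design is random, and we do not know whether a deterministic design attains the exponent $1/4$ for all $\mu$ at once. We have not treated decisions with more than two levels. Finally, we do not know whether the best retained fraction converges as $d\to\infty$ with $\log k/d^{1/4}$ fixed.

# Appendices

We use the standard inequalities of Hoeffding, Azuma, Chernoff, Bernstein and Berry–Esseen. We also use Freedman's inequality [Freedman, 1975]. It states that if a martingale $Z$ starts at zero, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $v$, then
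$$\mathbb P\big(\max_t|Z_t|\ge s\big)\le2\exp\Big(-\frac{s^2}{2v+2bs/3}\Big).$$

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Add the elements of $x$ in the order $o$. Each element $i$ is added to a subset of its predecessors in $o$, so it contributes at least $w_i^o(m)$. Hence $\mathrm{LB}_m(x)\le m(x)$.

For $I$ disjoint from $y$, submodularity gives $m(y\cup I)\le m(y)+\sum_{i\in I}(m(y+i)-m(y))$. For $I\subseteq y$, it gives $m(y\setminus I)\le m(y)+\sum_{i\in I}(m(y-i)-m(y))$. Letting $I$ index the negative terms shows that $\mathrm{UB}_m\ge\min m$.

Each expression inside the definitions of $\mathrm{LB}$ and $\mathrm{UB}$ involves one value and sums of at most $d$ differences. It therefore changes by at most $(2d+1)t$. ∎

### A.2 Proof of Proposition 1

Let $x_0\sim\pi$. For a solution $y$ write $u=|y\cap x_0|$ and $v=|y\setminus x_0|$, and set
$$q(y)=u(|x_0|-u)+v(d-|x_0|-v)+v(|x_0|-u)+|y\triangle x_0|.$$
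All mixed second differences of $q$ are at most $-1$. Also $q(x_0)=0$, and $q\ge1$ elsewhere.

Put $\beta=1/2000$. For small enough $c$, Hoeffding's inequality and a union bound show that the following hold with probability at least $1-e^{-cd}$:

- $|x_0|$ is within $\beta d$ of $d/2$;
- for every $y\in\mathsf X$, both $u$ and $v$ are within $\beta d$ of $d/4$;
- $x_0$ and the sampled solutions have pairwise Hamming distances at least $d/3$.

On this event each of the three products in $q$ is within $2\beta d^2$ of $d^2/16$ on $\mathsf X$. Thus $q$ varies over $\mathsf X$ by at most $12\beta d^2+d\le d^2/128$. Let $q^*=\max_{\mathsf X}q$ and $\phi(s)=(1-8s/d)_+^2$, and define
$$\widetilde q(y)=q(y)+\sum_{y'\in\mathsf X}(q^*-q(y'))\,\phi(|y\triangle y'|).$$
Second differences of $\phi$ are at most $128/d^2$ in absolute value, and each two-dimensional face of the cube meets the support of at most one summand. So $\widetilde q$ is submodular. It equals $q^*$ on $\mathsf X$, vanishes at $x_0$, and is at least one elsewhere.

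For large $\lambda$, the submodular function $\mu+\lambda(\widetilde q-q^*)$ agrees with $\mu$ on $\mathsf X$ and is minimized at $x_0$. ∎

## B Proof of Theorem 2

If $\ell>d/256$, then $\operatorname{cert}_\mu=\operatorname{gap}$ and $\log|\mathsf X|\le d\le64L$. Assume from now on that $\ell\le d/256$, so that $p\le1/4$. Then
$$|\mathsf X|\le K(2ed/\ell)^\ell(d+1)^2.$$
Since $\ell\log(2e/p^4)\le6\ell/p=6L$ and $L\ge d^{1/4}$, we have $\log|\mathsf X|\le CL$.

Let $\zeta_i=1$ if $i\in x_0$ and $\zeta_i=-1$ otherwise. These signs are independent and uniform. Let $U$ be the least value of $\mu$ on sets that contain, or omit, at most $\ell$ elements. All such sets are prefixes of orderings in $\mathcal C$, so $\mathrm{UB}_\mu\le U$.

### B.1 Building an Ordering from Both Ends

For $B\subseteq T$, call the elements of $T\setminus B$ *free*. For a free element $i$ define
$$a_i=\mu(B+i)-\mu(B),\qquad b_i=\mu(T)-\mu(T-i),$$
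$$h_i=\max\{a_i,-b_i\},\qquad \nu_i=(-a_i)_++(b_i)_+.$$
If $B\subseteq y\subseteq T-i$, then $b_i\le\mu(y+i)-\mu(y)\le a_i$. Consequently $h_i$ bounds all these marginal effects in absolute value, $h_i$ cannot increase when $B$ grows or $T$ shrinks, and
$$\nu_i\le h_i\le(a_i-b_i)+\nu_i.\tag{1}$$

The following process is used only in the analysis. Start from $(B_0,T_0)=(\emptyset,V)$. Step $t$ chooses a free element $i_t$ and a side $s_t\in\{-1,1\}$.

- If $s_t=1$, the element takes the first vacant position of the ordering and is added to $B$.
- If $s_t=-1$, it takes the last vacant position and is deleted from $T$.

A superscript $t$ marks quantities computed from $(B_{t-1},T_{t-1})$, and sums of such quantities run over the elements free at step $t$.

All the sets $B_t$ and $T_t$ are prefixes of the final ordering. The increment $w_t$ of $i_t$ in that ordering is $a^t_{i_t}$ if $s_t=1$ and $b^t_{i_t}$ otherwise. With $M_t=(\mu(B_t)+\mu(T_t))/2$, we have
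$$M_t-M_{t-1}=s_tw_t/2.\tag{2}$$

### B.2 The First $\ell$ Steps

For $t\le\ell$, choose $i_t$ to maximize $h_i^t$, breaking ties by index, and set $s_t=\zeta_{i_t}$. Write $\Delta_t=h^t_{i_t}$ and $\Delta=\Delta_\ell$. The sequence $\Delta_t$ is nonincreasing, every later $h_i^t$ is at most $\Delta$, and $B_\ell\subseteq x_0\subseteq T_\ell$.

**Lemma 2.** *With probability at least $1-e^{-\ell/72}$,*
$$M_\ell-U\ge\ell\Delta/16.\tag{3}$$

*Proof.* One value of $\zeta_{i_t}$ gives $M_t-M_{t-1}=\Delta_t/2$. Call this outcome *up*, designating $\zeta_{i_t}=1$ if both values qualify. Put $\kappa_t=\nu^t_{i_t}/\Delta_t\in[0,1]$, with $0/0=0$. Let $\xi_t=1$ at an up step and $\xi_t=-\kappa_t$ otherwise. Then $M_t-M_{t-1}\ge\Delta_t\xi_t/2$.

Let $t_0\in\{0,\dots,\ell\}$ minimize the partial sum $\sum_{t\le t_0}\xi_t$. That minimum is nonpositive, and all partial sums starting at $t_0+1$ are nonnegative. Since $M_{t_0}\ge U$, summation by parts gives
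$$2(M_\ell-U)\ge\sum_{t_0<t\le\ell}\Delta_t\xi_t\ge\Delta\sum_{t_0<t\le\ell}\xi_t\ge\Delta\sum_{t\le\ell}\xi_t.\tag{4}$$

Among the elements chosen at up steps, let $I^-$ contain those with $a^t_{i_t}<0$ and let $I^+$ contain those with $b^t_{i_t}>0$. Then $I^-$ is disjoint from $x_0$ and $I^+\subseteq x_0$. Because $B_{t-1}\subseteq B_\ell$ and $T_\ell\subseteq T_{t-1}$, submodularity yields
$$2U\le\mu(B_\ell\cup I^-)+\mu(T_\ell\setminus I^+)\le2M_\ell-\sum_{t\text{ up}}\nu^t_{i_t}\le2M_\ell-\Delta\sum_{t\text{ up}}\kappa_t.\tag{5}$$

Combining (4) and (5) gives $4(M_\ell-U)\ge\Delta\sum_{t\le\ell}\xi_t'$. Given the past, $\xi'_t$ equals $1+\kappa_t$ or $-\kappa_t$ with equal probability. Thus $\xi_t'-1/2$ is a martingale difference bounded by $3/2$. Azuma's inequality gives $\mathbb P(\sum\xi'_t<\ell/4)\le e^{-\ell/72}$. ∎

Let $F=T_\ell\setminus B_\ell$. Take any sampled ordering, and move $B_\ell$ to the front and $V\setminus T_\ell$ to the back. The result is some $o\in\mathcal C$, and
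$$\mathrm{LB}_\mu(x_0)\ge\mu(B_\ell)+\sum_{i\in F\cap x_0}w_i^o(\mu)=M_\ell+\frac12\sum_{i\in F}\zeta_iw_i^o(\mu).\tag{6}$$

**Lemma 3.** *For every $x_0$ and every realization of the design, $\operatorname{cert}_\mu(x_0)\ge\operatorname{gap}(x_0)/2-d\Delta$.*

*Proof.* Every $y$ with $B_\ell\subseteq y\subseteq T_\ell$ satisfies $|\mu(y)-M_\ell|\le d\Delta/2$. Let $x^*$ minimize $\mu$, and take $y=(x^*\cap T_\ell)\cup B_\ell$. Apply submodularity to the pairs $(x^*,T_\ell)$ and $(x^*\cap T_\ell,B_\ell)$ to obtain
$$2U\le\mu(x^*\cap B_\ell)+\mu(x^*\cup T_\ell)\le\mu(x^*)+2M_\ell-\mu(y)\le2M_\ell+d\Delta-\operatorname{gap}(x_0).$$
The last step uses $\mu(x_0)-\mu(y)\le d\Delta$. By (6), $\mathrm{LB}_\mu(x_0)\ge M_\ell-d\Delta/2$. The claim follows from $\mathrm{UB}_\mu\le U$. ∎

### B.3 The Remaining Steps

In this subsection, condition on an outcome of the first $\ell$ steps for which $\Delta>0$ and (3) holds. The signs on $F$ remain independent and uniform.

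Set $\tau=\lfloor pd\rfloor$, so that $64\ell\le\tau\le d/4$. For $\ell\le t\le\tau$ define
$$\theta_t=(\ell/t)^{1/3},\qquad\gamma_t=\theta_t/t,\qquad\Gamma_t=\frac16\sum_{u=t+1}^{\tau}\gamma_u.$$
Direct calculation and comparison with an integral give
$$p\le\theta_t\le1,\qquad t\theta_t\le\sqrt{\ell d},\qquad\tau\theta_\tau\ge\tfrac12\sqrt{\ell d},\qquad\Gamma_t\le\theta_t/2.\tag{7}$$

For $\ell<t\le\tau$, call a vector $r$ indexed by the free elements *admissible* if $0\le r_i\le\gamma_t$ for all $i$ and there is a set $E$ with
$$|E|\le\ell/\theta_t^2,\qquad\sum_{i\notin E}r_i^2\le\theta_t^2/d.$$
The admissible vectors form a compact set. By a fixed rule, choose an admissible $r^t$ maximizing $\sum_ir_ih_i^t$, and let $G_t$ be the maximum. By Cauchy–Schwarz,
$$R_t:=\tfrac16\sum_ir_i^t\le\tfrac16(\theta_t^2+\theta_t)\le\theta_t/3.$$
For $t>\tau$, set $r^t=0$ and $R_t=\Gamma_t=0$. Each step $t>\ell$ is then of one of two kinds.

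- *Targeted step.* With probability $r_i^t/6$, choose $i_t=i$ and set $s_t=\zeta_i$.
- *Ordinary step.* With probability $1-R_t$, choose $i_t$ uniformly from the free elements. Set $s_t=\zeta_{i_t}$ with probability $(1+\Gamma_t)/2$, and $s_t=-\zeta_{i_t}$ otherwise.

The choice of $i_t$ does not consult the signs of free elements, so those signs stay independent and uniform given the past. Let $\mathbb E_t$ denote expectation given the elements, sides and signs of the steps before $t$. Define
$$Y_t=\tfrac12(\zeta_{i_t}-\Gamma_ts_t)w_t,\qquad
\Psi=(1-\Gamma_\ell)(M_\ell-U)+\sum_{t=\ell+1}^dY_t+\sum_{t=\ell+1}^\tau\frac{\gamma_t}{12}\sum_i\nu_i^t.$$

**Lemma 4.** *If one of the $K$ sampled orderings arranges $F$ in the same way as the process, then $\operatorname{cert}_\mu(x_0)\ge\Psi$.*

*Proof.* In that case $B_{t-1}$ and $T_{t-1}$ are prefixes of an ordering in $\mathcal C$ for every $t>\ell$. Averaging the two upper bounds they supply gives $\mathrm{UB}_\mu\le M_{t-1}-\frac12\sum_i\nu_i^t$. Give these bounds the weights $\gamma_t/6$ for $\ell<t\le\tau$, and give the bound $\mathrm{UB}_\mu\le U$ the remaining weight $1-\Gamma_\ell$. By (2),
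$$\sum_{t=\ell+1}^\tau\frac{\gamma_t}6M_{t-1}=\Gamma_\ell M_\ell+\frac12\sum_{t>\ell}\Gamma_ts_tw_t.$$
Subtracting the weighted average from the right side of (6) gives $\Psi$. ∎

The next lemma compares the accumulated gain with the size of the remaining marginal effects. Put
$$W_t=\ell\Delta+\sum_{u=\ell+1}^tG_u,\qquad H_t=\Big(\sum_i(h_i^t)^2\Big)^{1/2}.$$
Both are determined before step $t$.

**Lemma 5.** *For $\ell<t\le\tau$, $W_t\ge t\theta_tH_t/(4\sqrt d)$.*

*Proof.* The term $\ell\Delta$ suffices if $t\le2\ell$, because $H_t\le\sqrt d\,\Delta$. By (7), it also suffices if $H_t\le\sqrt\ell\,\Delta$.

In the remaining case put $q_i=\sqrt\ell\,h_i^t/H_t<1$ for elements free at step $t$, and $q_i=0$ for the others. Then $\sum q_i^2=\ell$ and $\sum q_ih_i^t=\sqrt\ell H_t$. For $\ell<u\le t$ define
$$\widetilde r_i^{\,u}=\begin{cases}\gamma_u&\text{if }q_i\ge\theta_u,\\ \theta_uq_i/\sqrt{\ell d}&\text{otherwise.}\end{cases}$$
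By (7), $\gamma_u\ge\theta_u^2/\sqrt{\ell d}$. Hence $\widetilde r^{\,u}$ is admissible at step $u$ with $E=\{i:q_i\ge\theta_u\}$, and $\widetilde r_i^{\,u}\ge\theta_u\min\{q_i,\theta_u\}/\sqrt{\ell d}$. We claim that
$$\sum_{u=\ell+1}^t\widetilde r_i^{\,u}\ge\frac{t\theta_t}{4\sqrt{\ell d}}\,q_i.\tag{8}$$

Suppose first that $q_i<2\theta_t$. There are at least $t/2$ indices $u\in(t/2,t]$, and each contributes at least $\theta_tq_i/(2\sqrt{\ell d})$. This proves (8).

Suppose next that $q_i\ge2\theta_t$. Then $u_0=\ell/q_i^3$ lies in $(\ell,t/8]$, and $\widetilde r_i^{\,u}=\gamma_u$ for $u\ge u_0$. The sum is therefore at least
$$\int_{2u_0}^{8u_0}\ell^{1/3}u^{-4/3}\,du=3\big(2^{-1/3}-\tfrac12\big)q_i\ge q_i/4,$$
and (8) follows from (7).

Finally, $h_i^u\ge h_i^t$ for elements free at step $t$, so $G_u\ge\sum_i\widetilde r_i^{\,u}h_i^t$. Summing over $u$ and applying (8) proves the lemma. ∎

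**Lemma 6.** *$\mathbb P(\Psi<\Delta/100)\le3e^{-c\ell}$.*

*Proof.* Condition on the past, the kind of step, and $i_t=i$. The side $s_t$ is then uniform, and $\mathbb E[\zeta_i\mid s_t]=\beta s_t$, where $\beta=1$ at a targeted step and $\beta=\Gamma_t$ at an ordinary step. The conditional mean of $Y_t$ is therefore $(\beta-\Gamma_t)(a_i^t-b_i^t)/4$. Using $\Gamma_t\le1/2$, $r_i^t\le\gamma_t$ and (1), we obtain for $\ell<t\le\tau$
$$\mathbb E_tY_t+\frac{\gamma_t}{12}\sum_i\nu_i^t\ge\sum_ir_i^t\Big(\frac{a_i^t-b_i^t}{48}+\frac{\nu_i^t}{12}\Big)\ge\frac{G_t}{48}.$$
Together with (3), this gives
$$\Psi\ge\frac{W_\tau}{48}+\sum_{t=\ell+1}^\tau(Y_t-\mathbb E_tY_t)+\sum_{t>\tau}Y_t.\tag{9}$$

For the first sum, consider the martingale $Z_t=\sum_{u=\ell+1}^t(Y_u-\mathbb E_uY_u)/W_u$. Since $|Y_t|\le h^t_{i_t}\le\Delta$, its increments are bounded by $2/\ell$. At least $d/2$ elements are free at each step $t\le\tau$, so $\mathbb E_tY_t^2\le2H_t^2/d+\Delta G_t$. By Lemma 5, the conditional variances of $Z$ sum to at most
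$$\sum_{t=\ell+1}^\tau\frac{32}{(t\theta_t)^2}+\Delta\sum_{t=\ell+1}^\tau\Big(\frac1{W_{t-1}}-\frac1{W_t}\Big)\le\frac{96}\ell+\frac1\ell.$$
Freedman's inequality gives $\max_t|Z_t|\le1/400$ except with probability $2e^{-c\ell}$. As $W_t$ is nondecreasing, summation by parts then bounds the first sum in (9), in absolute value, by $2W_\tau\max_t|Z_t|\le W_\tau/200$.

For the second sum, the elements and sides chosen after step $\tau$ are independent of the remaining signs. Given these choices and the first $\tau$ steps, the sum is a Rademacher sum $\frac12\sum_{t>\tau}\zeta_{i_t}w_t$ with $\sum_{t>\tau}w_t^2\le H_\tau^2$. Lemma 5 and (7) give $W_\tau\ge\sqrt\ell H_\tau/8$. By Hoeffding's inequality, the sum is at least $-W_\tau/200$ except with probability $e^{-c\ell}$.

When both bounds hold, $\Psi\ge W_\tau/100\ge\Delta/100$. ∎

It remains to bound the cost of steering. Let $\omega=(i_t,s_t)_{t>\ell}$, and let $\mathbb P_0$ be its law when every element and side is chosen uniformly. Under $\mathbb P_0$, the resulting arrangement of $F$ is uniform. Given $x_0$, the actual law of $\omega$ has density $\Lambda=\prod_{t=\ell+1}^\tau\rho_t$ with respect to $\mathbb P_0$, where
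$$\rho_t=(1-R_t)(1+\Gamma_ts_t\zeta_{i_t})+\frac{(d-t+1)\,r^t_{i_t}}6(1+s_t\zeta_{i_t}).$$

**Lemma 7.** *$\mathbb P(\Lambda>e^{536L})\le e^{-\ell}$.*

*Proof.* Let $\langle\cdot\rangle$ denote the average over a uniform free element, a uniform side and an independent uniform sign. Then $\langle\rho_t\rangle=1$ and $\mathbb E_t\rho_t^{1/8}=\langle\rho_t^{9/8}\rangle$. Also $|\rho_t-1|\le\theta_t+d\,r^t_{i_t}$.

For $z\ge-1$,
$$(1+z)^{9/8}-1-\tfrac98z\le\min\{z^2,|z|^{9/8}\}.$$
The first bound follows from $(1+z)^{1/8}\le1+z/8$, and it implies the second for $z\le0$. For $z\ge0$, the second follows by differentiating and using $(1+z)^{1/8}\le1+z^{1/8}$.

Let $E$ witness the admissibility of $r^t$. Apply the first bound outside $E$. On $E$ apply the second, together with $|\rho_t-1|\le2d\gamma_t=2(\theta_t/p)^4$. This gives
$$\langle\rho_t^{9/8}\rangle-1\le2\theta_t^2+4d\sum_{i\notin E}(r_i^t)^2+\frac{2|E|}d(2d\gamma_t)^{9/8}\le6\theta_t^2+5\theta_t^2\sqrt{\theta_t/p}\le\frac{11\,\theta_t^{5/2}}{\sqrt p}.$$
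Moreover, $\sum_{\ell<t\le\tau}\theta_t^{5/2}\le6\ell^{5/6}(pd)^{1/6}=6p^{7/2}d$. Iterating the conditional expectations gives $\mathbb E\Lambda^{1/8}\le e^{66L}$. Markov's inequality bounds the probability in the lemma by $e^{-L}\le e^{-\ell}$. ∎

### B.4 Completion of the Proof

Keep the conditioning of Section B.3. Call $\omega$ *good* for $x_0$ if $\Psi\ge\Delta/100$ and $\Lambda\le e^{536L}$. By Lemmas 6 and 7 and Markov's inequality, $\mathbb P(\omega\text{ is good}\mid x_0)\ge1/2$ for all $x_0$ outside a set of conditional probability $Ce^{-c\ell}$. For these $x_0$, the bound on $\Lambda$ implies
$$\mathbb P_0(\omega\text{ is good for }x_0)\ge\tfrac12e^{-536L}.$$
A uniform arrangement of $F$ therefore arises from some good $\omega$ with at least this probability.

The $K$ sampled orderings induce independent uniform arrangements of $F$. The probability that none arises from a good $\omega$ is at most $\exp(-e^{4L}/2)\le e^{-\ell}$. If one does, Lemma 4 gives $\operatorname{cert}_\mu(x_0)\ge\Delta/100$.

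Now remove the conditioning using Lemma 2. Except with probability $Ce^{-c\ell}$, either $\Delta=0$ or $\operatorname{cert}_\mu(x_0)\ge\Delta/100$. On this event, if $\Delta>\operatorname{gap}(x_0)/(4d)$, then $\operatorname{cert}_\mu(x_0)\ge\operatorname{gap}(x_0)/(400d)$. Otherwise Lemma 3 gives $\operatorname{cert}_\mu(x_0)\ge\operatorname{gap}(x_0)/4$. ∎

## C Proofs of Theorems 3, 4 and 1

### C.1 Proof of Theorem 3

Condition on the design. If $x_0\in\mathcal S^{\mathrm{PS}}$, some $m\in\mathscr M$ minimized at $x_0$ is within $\widehat e$ of $\widehat\mu$ on $\mathsf X$. Lemma 1 then gives $x_0\in\mathcal S^{\mathrm{CS}}$. With probability $1-\alpha$, the function $\mu$ itself satisfies the constraints defining $\mathcal S^{\mathrm{PS}}$, in which case all its minimizers are retained.

Put $\lambda=\ell+\log(4|\mathsf X|/\alpha)$, and let $\sigma(y)$ be the true standard deviation at $y$. For $n\ge C\lambda$, normal and chi-squared tail bounds give
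$$|\widehat\mu(y)-\mu(y)|\le\sigma(y)\sqrt{2\lambda/n},\qquad\tfrac12\sigma(y)\le\widehat\sigma(y)\le2\sigma(y)\qquad(y\in\mathsf X),$$
except with probability $4|\mathsf X|e^{-\lambda}=\alpha e^{-\ell}$. Since this probability is less than $\alpha$, we have $\mathsf D^\infty\le2\sqrt{2\lambda}$.

On the displayed event, $\widehat e\le4\sigma\sqrt{2\lambda/n}$. By Lemma 1, every $x\in\mathcal S^{\mathrm{CS}}$ then has
$$\operatorname{cert}_\mu(x)\le5(4d+2)\sigma\sqrt{2\lambda/n}<\frac{\delta}{400d}.$$
A retained solution with gap at least $\delta$ must therefore be one of the exceptions in Theorem 2. Averaging over the design completes the proof. ∎

### C.2 Proof of Theorem 4

*Two similar functions.* Let $p\in(0,1/4]$, to be chosen later. Let $z_1,\dots,z_d$ be independent Bernoulli$(p^2)$ variables. Independently draw $x_0\sim\pi$, with signs $\zeta_i$ as in Appendix B. Write $z(y)=\sum_{i\in y}z_i$ and $v(y)=p|y|+z(y)$, and define
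$$f(y)=\min\{v(y),z(V)\}-z(y),$$
$$g(y)=\min\big\{\min\{v(y\cap x_0),z(x_0)\}+v(y\setminus x_0),\ z(V)\big\}-z(y).$$
Nondecreasing submodular functions are closed under sums and under taking the minimum with a constant. Hence $f$ and $g$ are submodular. Expanding the definitions,
$$f(y)=\min\{p|y|,\ z(V\setminus y)\},\qquad g(y)=\min\{f(y),\ p|y\setminus x_0|+z(x_0\setminus y)\}.$$
Both functions have minimum zero, $g$ is minimized at $x_0$, and $f$ does not depend on $x_0$.

Let $\mathcal E_0$ be the event $\sum_i\zeta_iz_i\ge p^3d$. Let $\mathcal E$ be its intersection with the events
$$z(V)\le2p^2d,\qquad z(V\setminus x_0)\ge p^2d/4,\qquad|x_0|\ge pd.$$
These three events fail with probabilities at most $e^{-p^2d/3}$, $e^{-p^2d/16}$ and $e^{-d/8}$. Each of these is at most $\chi:=e^{-0.03p^3d}$. On $\mathcal E$, the function $f/(2p^2d)$ takes values in $[0,1]$ and gives $x_0$ a gap of at least $1/8$.

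*The experiment rarely distinguishes them.* Fix a solution $y$. If $f(y)\ne g(y)$, then $v(y\cap x_0)>z(x_0)$ and $v(y\setminus x_0)<z(V\setminus x_0)$. On $\mathcal E$ we have $z(V\setminus x_0)\le z(V)/2\le p^2d$, so these inequalities imply
$$\sum_{i\in y}\zeta_i(p+z_i)>p^3d\qquad\text{and}\qquad|y\setminus x_0|<pd.$$

If $|y|\ge4pd$, Hoeffding's inequality bounds the probability of the second event by $e^{-pd/2}\le\chi$. If $|y|<4pd$, the sum in the first event has independent centered terms bounded by $2$ and variance at most $16p^3d$. Bernstein's inequality then bounds its probability by $\chi$. Since the design is independent of $(z,x_0)$,
$$\mathbb P(\mathcal E\text{ holds and }f\ne g\text{ somewhere on }\mathsf X)\le k\chi.$$

For fixed $(z,x_0)$, couple the runs of the procedure on $f/(2p^2d)$ and $g/(2p^2d)$ so that they coincide whenever the functions agree on $\mathsf X$. The second run retains $x_0$ with probability at least $1-\alpha$. Averaging over $(z,x_0)\in\mathcal E$ and applying the hypothesis to the first run gives
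$$(1-\alpha)\varepsilon\ge(1-\alpha)\,\mathbb P(\mathcal E_0)-(k+3)\chi.\tag{10}$$

*Choice of $p$.* Put $b=\max\{1,\lfloor\frac13\log(1/\varepsilon)\rfloor\}$ and $p=(\eta^2b/(16d))^{1/4}$. Assume first that $\varepsilon\ge e^{-c'_\eta d}$. By taking $c'_\eta$ small and $d_\eta$ large, we can make $p$ smaller than any prescribed positive function of $\eta$.

Divide $V$ into $b$ blocks, each of size at least $d/(2b)$. Each $\zeta_iz_i$ has mean zero, and its variance and third absolute moment both equal $p^2$. By the Berry–Esseen theorem, the sum over a block is at least $p^3d/b$ with probability at least
$$\frac12-\frac{\eta}{4\sqrt\pi}-\frac{4\sqrt2\,p}{\eta}\ge\frac12-\frac\eta2,$$
where $\pi$ denotes the usual constant in this display only. Hence $\mathbb P(\mathcal E_0)\ge(\frac12-\frac\eta2)^b$.

If $b=1$, this probability is at least $\varepsilon+\eta/2$. If $b\ge2$, it is at least $4^{-b}\ge\sqrt\varepsilon$. In both cases $\mathbb P(\mathcal E_0)-\varepsilon\ge\eta\varepsilon$, and (10) yields
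$$\log(k+3)\ge0.03\,p^3d-\log\frac2{\eta\varepsilon}.$$
Here $p^3d=\eta^2b/(16p)$ and $\log(1/\varepsilon)\le6b$. For small enough $p$, the right side is therefore at least
$$0.02\,p^3d=0.02\,(\eta^2b/16)^{3/4}d^{1/4}.$$
This proves the claim for large $d$.

If $2^{-d}\le\varepsilon<e^{-c'_\eta d}$, the hypothesis also holds with $e^{-c'_\eta d}$ in place of $\varepsilon$. The case just proved bounds $\log k$ below by a positive multiple of $d$, with the multiple depending only on $\eta$. This suffices because $\log(1/\varepsilon)\le d$. ∎

### C.3 Proof of Theorem 1

For the upper bound, apply Theorem 2 with $\ell=\lceil C\log(1/\varepsilon)\rceil$ and $C$ sufficiently large. A nonoptimal solution outside the exceptional event has a positive certified gap, so Lemma 1 excludes it from $\mathsf S(\mathsf X)$. For the lower bound, apply Theorem 4 with $\mathcal S=\mathsf S(\mathsf X)$ and $\alpha=0$. ∎
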